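# A sharp tractability threshold along the continuum of Nash equilibria in prioritized optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the prioritized optimization method of Désidéri and Duvigneau, two players share the design variables through an orthogonal territory splitting. One minimizes a primary cost $f_A$, and the other minimizes $(1-\varepsilon)f_A+\varepsilon f_B$. We determine how far in $\varepsilon$ the resulting Nash equilibria can be computed efficiently. The problem is unconstrained or affinely constrained, $f_A$ is strongly convex, $f_B$ is convex, and both Hessians obey given bounds. The answer is an explicit threshold $\varepsilon^\star$, equal to $8\kappa/(\kappa+1)^2$ when both spectra lie in $[1,\kappa]$ and $\kappa>3+2\sqrt2$.

Part A shows that below $\varepsilon^\star$ the equilibrium is unique and is reached at a linear rate independent of the dimension. Part B constructs, in each dimension, a single primary cost with the following property. Take any orthogonal splitting whose smaller territory has large dimension $d$, and any $\varepsilon_1\in(\varepsilon^\star,1]$. Then, on a suitable family of secondary costs, every randomized algorithm needs $e^{\Omega(d)}$ evaluations to solve the game at $\varepsilon_1$ to a relative tolerance proportional to $\varepsilon_1-\varepsilon^\star$. In these examples the equilibrium is nevertheless unique, bounded and smooth in $\varepsilon$ on all of $[0,1]$.

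**Key-words:** prioritized optimization, Nash game, territory splitting, oracle complexity

# Part A: Below the threshold: dimension-free variable passing

**Overview:** The adaptive approach of [1, 2] follows a continuum of Nash equilibria that starts from the optimum of the primary cost. Two of the questions posed in [1, §4.1] are whether the equilibrium exists, and whether a variable-passing iteration computes it. The theory there covers sufficiently small $\varepsilon$ and a sufficiently large convexity fix. Monotonicity and contraction are classical sufficient conditions in such questions [4, 5]. Here we compute the range of $\varepsilon$ in which curvature bounds alone produce a contraction. Part B shows that this range is optimal.

## 1 Formulation and basic properties

**Setting and notations.** The primary optimum $x_A^\star$ is placed at the origin.

**Hypothesis 1 (Curvature bounds)**
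The costs $f_A,f_B$ are of class $C^2(\mathbb R^n)$, $\nabla f_A(0)=0$, and everywhere
$$\mu_AI\preceq\nabla^2f_A\preceq L_AI,\qquad \mu_BI\preceq\nabla^2f_B\preceq L_BI,$$
where $0<\mu_A<L_A$ and $0\le\mu_B<L_B$.

Such bounds pass to convex combinations, so $f_A$ and $f_B$ may each represent several disciplines, as in [1, §5]. Put
$$a=\frac{L_A+\mu_A}2,\quad \alpha=\frac{L_A-\mu_A}{L_A+\mu_A},\qquad b=\frac{L_B+\mu_B}2,\quad \beta=\frac{L_B-\mu_B}{L_B+\mu_B}.$$
Norms are Euclidean or operator norms. The letter $C$ denotes constants that depend only on the four curvature bounds.

Let $\mathbb R^n=U\oplus V$ be an orthogonal splitting with $1\le p=\dim V<n$. Write $x=(u,v)$ and $d=\min(p,n-p)$. For $\varepsilon\in[0,1]$, Player A minimizes $f_A$ over $u\in U$, and Player B minimizes
$$f_{AB}=(1-\varepsilon)f_A+\varepsilon f_B$$
over $v\in V$. This is the game of [1] without under-relaxation and without the auxiliary bounds on the strategies. The *spectral splitting* used there spans $V$ by eigenvectors of $\nabla^2f_A(0)$ for its $p$ smallest eigenvalues. Affine equality constraints are covered by restricting to the feasible subspace, since in [1] the constraint normals belong to $U$. Nonlinear constraints are not considered.

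By convexity, the equilibria are the zeros of the residual $r_\varepsilon=(\nabla_uf_A,\nabla_vf_{AB})$.

**Definition 1 (Approximate equilibrium)**
Let $g=\|\nabla_vf_B(0)\|$, so that $\|r_\varepsilon(0)\|=\varepsilon g$. A point $x$ is an *$\eta$-equilibrium* if $\|r_\varepsilon(x)\|\le\eta g$.

**Definition 2 (Threshold)**
If $\alpha^2+\beta^2\ge1$, set
$$\varepsilon^\star=\frac{2a(1-\alpha^2)}{2a(1-\alpha^2)+b(\alpha^2+\beta^2-1)}\in(0,1].\tag{1}$$
Otherwise set $\varepsilon^\star=+\infty$.

We also use
$$m=(1-\varepsilon)a+\varepsilon b,\qquad q=\frac{(1-\varepsilon)a}{m},\qquad \omega(\varepsilon)=\frac{1+q}{1-q}=1+\frac{2a(1-\varepsilon)}{b\varepsilon}.$$
For $\varepsilon\in(0,1]$, the condition $\varepsilon<\varepsilon^\star$ is equivalent to $\beta^2/(1-\alpha^2)<\omega(\varepsilon)$.

**Elimination of Player A.** Let $\hat u(v)$ be the best response of Player A, which is a $C^1$ map. The function $\varphi(v)=f_A(\hat u(v),v)$ is strongly convex and minimal at $0$, and $\nabla\varphi(v)=\nabla_vf_A(\hat u(v),v)$. Equilibria correspond to the zeros of
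$$\Phi_\varepsilon(v)=(1-\varepsilon)\nabla\varphi(v)+\varepsilon\nabla_vf_B(\hat u(v),v).$$

**Proposition 1 (Basic estimate)**
Under Hypothesis 1, the map $v\mapsto v-\Phi_\varepsilon(v)/m$ has Lipschitz constant at most
$$\rho(\varepsilon)=\max_{1\le\ell\le(1-\alpha^2)^{-1/2}}\Big[q\sqrt{1-(1-\alpha^2)\ell^2}+(1-q)\beta\ell\Big].$$
Moreover, $\rho(\varepsilon)<1$ if $\varepsilon<\varepsilon^\star$.

*Proof:* Let $\Delta$ denote increments between two distinct points of the graph of $\hat u$, and put $\ell=\|\Delta x\|/\|\Delta v\|\ge1$. The map $\nabla f_A-aI$ is $\alpha a$-Lipschitz, and $\nabla_uf_A$ vanishes at both points. Hence
$$a^2\|\Delta u\|^2+\|\Delta\nabla\varphi-a\Delta v\|^2\le\alpha^2a^2\|\Delta x\|^2,$$
that is,
$$\|\Delta\nabla\varphi-a\Delta v\|^2\le a^2\big(1-(1-\alpha^2)\ell^2\big)\|\Delta v\|^2.\tag{2}$$
In particular $\ell\le(1-\alpha^2)^{-1/2}$. Likewise $\|\Delta\nabla_vf_B-b\Delta v\|\le\beta b\ell\|\Delta v\|$. The triangle inequality gives the first assertion.

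One has $\rho(0)=\alpha<1$. For $\varepsilon>0$, the Cauchy–Schwarz inequality yields
$$\rho^2\le q^2+\frac{(1-q)^2\beta^2}{1-\alpha^2}=1+(1-q)^2\Big(\frac{\beta^2}{1-\alpha^2}-\omega(\varepsilon)\Big),\tag{3}$$
which gives the second. ∎

**Theorem 1 (Tractability below the threshold)**
Assume Hypothesis 1. Take any orthogonal splitting, and $\varepsilon\in[0,1]$ with $\varepsilon<\varepsilon^\star$.

(i) There is exactly one equilibrium $\bar x_\varepsilon$, and it is a $C^1$ function of $\varepsilon$.

(ii) The iteration $u_j=\hat u(v_j)$, $v_{j+1}=v_j-\nabla_vf_{AB}(u_j,v_j)/m$, started at $v_0=0$, yields a $\rho(\varepsilon)^j$-equilibrium after $j$ evaluations of $\nabla_vf_B$.

(iii) Plain variable passing, in which the players alternate exact best responses, converges linearly from every point close enough to $\bar x_\varepsilon$.

*Proof:* Existence and uniqueness follow from the contraction principle. The Jacobian of $\Phi_\varepsilon$ is invertible, so the implicit function theorem completes (i). In (ii), the residual at $(u_j,v_j)$ has norm $m\|v_{j+1}-v_j\|\le\rho^j\varepsilon g$.

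For (iii), note that $f_{AB}$ is strongly convex, because $\varepsilon=1$ is allowed only when $\beta<1$. Let $H$, $B$ and $M=(1-\varepsilon)H+\varepsilon B$ be the Hessians of $f_A$, $f_B$ and $f_{AB}$ at $\bar x_\varepsilon$. A complex eigenpair $(\lambda,v)$ of the linearized iteration, with $\|v\|=1$, satisfies for some $u$
$$H_{uu}u+H_{uv}v=0,\qquad M_{vu}u+\lambda M_{vv}v=0.$$
Thus $v^*H_{vu}u=-u^*H_{uu}u\le0$. Choose a complex number $\zeta$ of modulus one with $\zeta\,v^*B_{vu}u\le0$. Then
$$(1-|\lambda|)\,v^*M_{vv}v\ \ge\ (1-\varepsilon)\,v^*(H_{vu}u+H_{vv}v)+\varepsilon\,v^*(\zeta B_{vu}u+B_{vv}v).$$
Apply the two estimates in the proof of Proposition 1 to the complex vectors $(u,v)$ and $(\zeta u,v)$, which have the same norm. The right-hand side is then at least $m(1-\rho)>0$. Hence $|\lambda|<1$. ∎

# Part B: Beyond the threshold: an exponential lower bound for all orthogonal splittings

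**Overview:** The failure of a contraction estimate leaves room for other algorithms, such as continuation with Newton corrections or meta-models. One might also hope to gain from a better splitting, whose choice is raised in [3]. We show that in the worst case neither helps, as long as the splitting is orthogonal and is chosen from the primary cost. This holds even when the smoothness of the continuum, postulated in [1, Hypothesis 2], is true globally.

Hiding a zero at the end of a long tube is the idea of Hirsch, Papadimitriou and Vavasis [6]. Rubinstein [7] adapted it to the Euclidean norm, and smooth query lower bounds appear in [8]. We also borrow the imitation device, by which one player copies the other (see [7]), an increasing counter along the path [11], and the progressive disclosure of random vectors [12]. Strongly concave games are PPAD-hard [9], and following equilibrium homotopies is PSPACE-hard [10]. These results do not locate the onset of hardness in the prioritized game. To our knowledge, the exact threshold is new, as is its validity for all orthogonal splittings and for a unique smooth continuum.

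## 2 Computational model and main statement

**Queries.** The algorithm knows $f_A$ and the splitting, and its own computations are free. A *query* is a vector $u\in U$. The answer consists of the values and all derivatives of $f_B$ at all points $(u,v)$, $v\in V$. One query therefore covers any evaluation of $f_B$, of its gradient or of its Hessian. It also covers an exact best response of Player B.

**Theorem 2 (Intractability beyond the threshold)**
Fix curvature bounds with $\alpha^2+\beta^2>1$. There are absolute constants $c_0>0$ and $d_0$, a constant $C$, and for each $n$ a primary cost $f_A\in C^\infty(\mathbb R^n)$, with the following property.

For every orthogonal splitting with $d\ge d_0$ and every $\varepsilon_1\in(\varepsilon^\star,1]$, there is a random secondary cost $f_B\in C^\infty(\mathbb R^n)$, with $g>0$ not random, such that:

(i) Every realization of the pair $(f_A,f_B)$ satisfies Hypothesis 1 and has exactly one equilibrium $\bar x_\varepsilon$ for each $\varepsilon\in[0,1]$. This equilibrium is $C^\infty$ in $\varepsilon$, and $\|\bar x_\varepsilon\|\le Cg$.

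(ii) The arc $\{\bar x_\varepsilon:0\le\varepsilon\le\varepsilon_1\}$ has length at least $g\,e^{c_0d}/C$.

(iii) Let $\eta=(\varepsilon_1-\varepsilon^\star)/C$. Any randomized algorithm making at most $e^{c_0d}$ queries returns an $\eta$-equilibrium at $\varepsilon_1$ with probability at most $e^{-c_0d}$, even if it knows the law of $f_B$.

The primary cost is fixed first. The theorem thus covers the spectral splitting, and every other orthogonal splitting derived from complete knowledge of $f_A$. The proof occupies Sections 3 and 4 and the Appendix.

## 3 Construction of the primary cost

### 3.1 One function for all splittings

Let $\mathcal H$ be the open convex set of symmetric $n\times n$ matrices with spectrum in $(\mu_A,L_A)$.

**Proposition 2**
There is a $C^\infty$ function $f_A$ obeying Hypothesis 1 with the following property. For every nonempty open set $\mathcal O\subset\mathcal H$ and every $\Lambda>1$, there are $H\in\mathcal O$ and $R>0$ such that
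$$f_A(x)=\tfrac12x^tHx\qquad\text{for }R/\Lambda\le\|x\|\le R\Lambda.$$

*Proof:* Let $(H_j)_{j\ge1}$ be dense in $\mathcal H$. Take a smooth path $H(t)$, equal to $H_1$ for $t\le0$, that rests at each $H_j$ for a time $j$ and then moves to $H_{j+1}$ along a segment. Set
$$f_A(x)=\tfrac12x^tH(\log\|x\|)\,x.\tag{4}$$
Differentiation gives $\|\nabla^2f_A(x)-H(t)\|\le\frac52\|H'(t)\|+\frac12\|H''(t)\|$ at $t=\log\|x\|$. Each segment is a compact subset of $\mathcal H$, so traversing it slowly enough keeps the Hessian in $\mathcal H$. Finally, $\mathcal O$ contains $H_j$ for arbitrarily large $j$. ∎

### 3.2 Extremal curvatures

Fix the splitting and $\varepsilon_1$, and put $\delta=\varepsilon_1-\varepsilon^\star$. From now on, $q\in[0,1)$ denotes the value of $q$ at $\varepsilon_1$. Define $\tau\in(0,1)$, $\ell$ and $k$ by
$$\frac{\tau^2\beta^2}{1-\tau^2\alpha^2}=\omega(\varepsilon_1),\qquad \ell=\frac{1+q}{\tau\beta}>1,\qquad k=\sqrt{\ell^2-1}.\tag{5}$$
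As $\tau$ runs over $[0,1]$, the first fraction increases from $0$ to $\omega(\varepsilon^\star)$ with bounded slope. Since $\omega(\varepsilon^\star)-\omega(\varepsilon_1)\ge2a\delta/b$, the solution exists and
$$1-\tau\ge\delta/C.\tag{6}$$
The number $k$ is continuous and positive as a function of $\varepsilon_1$ on the closed interval $[\varepsilon^\star,1]$, because $q>0$ at $\varepsilon^\star$. Hence $1/C\le k\le C$.

From (5), $(1-\tau^2\alpha^2)\ell^2=1-q^2$, that is, $k^2+q^2=\tau^2\alpha^2\ell^2$. There are therefore orthogonal reflections $\Sigma_A,\Sigma_B$ of $\mathbb R^2$ with
$$\tau\alpha\,\Sigma_A\binom k1=-\binom kq,\qquad \tau\beta\,\Sigma_B\binom k1=-\binom0{1+q}.\tag{7}$$
The matrix $H_0=a(I+\tau\alpha\Sigma_A)$ maps $(k,1)$ to $(0,a(1-q))$.

Write $U=U_1\oplus U_2$ and $V=V_1\oplus V_2$ orthogonally, with $U_1$ and $V_1$ identified with $\mathbb R^d$. Let $H^\circ\in\mathcal H$ equal $H_0\otimes I_d$ on $U_1\oplus V_1$ and $aI$ on $U_2\oplus V_2$.

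For a quadratic primary cost with Hessian $H$, one has $\hat u(v)=Kv$ and $\nabla\varphi(v)=Sv$, where $K=-H_{uu}^{-1}H_{uv}$ and $S=H_{vv}+H_{vu}K$. For $H^\circ$, these matrices are
$$K^\circ v=(kv_1,0),\qquad S^\circ v=\big(a(1-q)v_1,\ av_2\big).$$

**Proposition 3 (Normal form)**
Let $r_0,\iota\in(0,\frac12)$. There are $R>0$ and a linear map $T$ that preserves $U$ and $V$, with $\|T-I\|\le\iota$, such that the primary cost $\tilde f_A(x)=R^{-2}f_A(RT^{-1}x)$ satisfies
$$\hat u(v)=K^\circ v,\qquad\nabla\varphi(v)=S^\circ v\qquad\text{for }r_0\le\|v\|\le1/r_0.\tag{8}$$

*Proof:* Let $H$ be close to $H^\circ$. Then $K$ has the maximal rank $d$, and $\ker K$ is close to $V_2$.

Take an $S^\circ$-orthonormal basis of $V$ whose first $p-d$ vectors span $V_2$. Project these vectors onto $\ker K$, then apply the Gram–Schmidt process for $S$ to the whole basis. Let $E$ map the new basis to the old one. Then $E^tS^\circ E=S$, and $KE^{-1}$ vanishes on $V_2$.

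Define $F^{-1}$ by $F^{-1}K^\circ v_1=KE^{-1}v_1$ on $U_1$, and as the identity on $U_2$. Then $F^{-1}K^\circ=KE^{-1}$ on $V$, and $T=F\oplus E$ tends to $I$ as $H\to H^\circ$.

Apply Proposition 2 with a small neighborhood of $H^\circ$ and $\Lambda>2\ell/r_0$. For $v$ as in (8), the point
$$RT^{-1}(K^\circ v,v)=R(KE^{-1}v,E^{-1}v)$$
lies inside the annulus where $f_A$ is quadratic. Hence $\nabla\tilde f_A(K^\circ v,v)=(0,E^{-t}SE^{-1}v)=(0,S^\circ v)$. ∎

Whatever $r_0$ and $\iota$, the Hessian of $\tilde f_A$ has its spectrum in $[\mu_A/4,4L_A]$. In particular, its best response satisfies $\|\hat u(v)\|\le C\|v\|$.

## 4 Construction of the secondary cost

### 4.1 A hidden path

Write $\xi=(z,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\mathbf e=(1,0)$. The following proposition is proved in the Appendix.

**Proposition 4**
There are absolute constants $c_0,c_2\in(0,1)$, $C_2\ge1$ and $d_0$ such that, for $d\ge d_0$, some random $C^\infty$ map $X:\mathbb R^d\to\mathbb R^{d-1}$ has these properties:

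(a) The map $X(z,y)-y$ vanishes for $\|\xi\|\ge C_2$. This map and its first two derivatives are bounded by $C_2$.

(b) For each $z$, the map $X(z,\cdot)$ has exactly one zero $\bar y(z)$. The curve $\bar y$ is $C^\infty$ and vanishes for $|z|\ge1$. Its length over $[-1,0]$ is at least $e^{c_0d}/C_2$.

(c) Suppose that a randomized algorithm obtains $X$ and all its derivatives at no more than $e^{c_0d}$ adaptively chosen points. Then it outputs a point with $|z|\le\frac12$ and $\|X(z,y)\|\le c_2$ with probability at most $e^{-c_0d}$.

Put $h=1/(16C_2)$ and
$$Y(\xi)=\frac{\big(0,\ hX(\xi/h)-y\big)}{1+z}\quad\text{for }\|\xi\|\le\tfrac1{16},\qquad Y(\xi)=0\quad\text{otherwise}.$$
By (a), $Y$ is smooth, and its $C^2$ norm is bounded by an absolute constant.

### 4.2 Definition of the cost

We work in the coordinates of Proposition 3. Put $u'=u_1-k\mathbf e$ and $v'=v_1-\mathbf e$, and let $\nu\in(0,\frac12]$ be fixed below. The cost is
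$$\tilde f_B=b\Big[\tfrac12\|x\|^2-(1+q)\langle\mathbf e,v_1\rangle+P_1+P_2\Big].\tag{9}$$
The term $P_1$ makes $\Phi_{\varepsilon_1}$ nearly flat in $v_1$ on a ball of fixed radius. The term $P_2$ inserts the path in that ball.

**The flattening term.** By (7), $(k,1)$ is not an eigenvector of $\Sigma_B$. Thus $(k,1)=\ell_+t_++\ell_-t_-$, where $t_\pm$ are unit eigenvectors for the eigenvalues $\pm1$, and $\ell_\pm>0$. Define $\xi_\pm\in\mathbb R^d$ by
$$(u',v')=\ell_+t_+\otimes\xi_++\ell_-t_-\otimes\xi_-.$$
Since $\log4>1$, there is a smooth function $\vartheta$ equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac14,\infty)$, with $-1\le t\vartheta'(t)\le0$. Let $G(\xi)=\int_0^{\|\xi\|}t\vartheta(t)\,dt$, and
$$P_1=(1-\nu)\tau\beta\,\big[\ell_+^2G(\xi_+)-\ell_-^2G(\xi_-)\big].$$
The eigenvalues $\vartheta$ and $\vartheta+t\vartheta'$ of $\nabla^2G$ lie in $[-1,1]$. The vectors $\ell_\pm\xi_\pm$ form orthonormal coordinates. Hence $\|\nabla^2P_1\|\le\tau\beta$ and $\|\nabla P_1\|\le\ell/4$.

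**The hidden term.** Fix a smooth, compactly supported function $\chi$ equal to $1$ near $0$, and let
$$P_2=\nu(1+q)\,\chi\big(\|v'-u'/k\|^2\big)\,\big\langle v'-u'/k,\ Y(u'/k)\big\rangle.$$
Its gradient and Hessian are bounded by $C\nu$. By (6), we may fix $\nu\ge\delta/C$ so that $\|\nabla^2P_2\|\le(1-\tau)\beta/2$. Then
$$\|\nabla^2\tilde f_B-bI\|\le\tfrac{1+\tau}2\,\beta b<\beta b.\tag{10}$$

At a point where $(u',v')=(k\xi,\xi)$, one has $\xi_+=\xi_-=\xi$. By (7),
$$\nabla_{v_1}(P_1+P_2)=(1+q)\big[-(1-\nu)\vartheta(\|\xi\|)\,\xi+\nu Y(\xi)\big].\tag{11}$$

**Choice of the remaining parameters.** At $x=0$, one has $\xi_\pm=u'/k=-\mathbf e$. Hence $P=P_1+P_2$ is constant on a neighborhood of the origin that does not depend on $X$. Choose $r_0$, independently of $X$, so small that:

- the point $(\hat u(v),v)$ lies in this neighborhood whenever $\|v\|<r_0$;
- $1/r_0\ge3+\sup\|\nabla P\|$.

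Next, by (10), choose $\iota$ so small that $\|T-I\|\le\iota$ keeps the spectrum of $T^t(\nabla^2\tilde f_B)T$ in $[\mu_B,L_B]$. Take $R$ and $T$ from Proposition 3, and define
$$f_B(x)=R^2\tilde f_B(Tx/R).$$
The pair $(f_A,f_B)$ satisfies Hypothesis 1.

Since $T$ preserves both territories, $x\mapsto Tx/R$ maps the equilibria and queries of this game to those of $(\tilde f_A,\tilde f_B)$. It maps $\eta$-equilibria to $4\eta$-equilibria. Also, $g$ is not random and $Rb/2\le g\le4Rb$. It therefore suffices to prove the remaining claims for $(\tilde f_A,\tilde f_B)$.

### 4.3 The continuum of Nash equilibria

*Proof of Theorem 2 (i) and (ii):* Removing $P$ from (9) gives the reduced operator
$$\Phi^0_\varepsilon(v)=(1-\varepsilon)\nabla\varphi(v)+\varepsilon b\big(v-(1+q)\mathbf e\big),$$
where $\mathbf e$ is viewed in $V_1$. This is the gradient of a smooth, strongly convex function. It has a unique zero $v^0(\varepsilon)$, which is smooth on $[0,1]$. At $\varepsilon=0$, it coincides with $\Phi_\varepsilon$.

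Let $\varepsilon>0$. Since $\langle\nabla\varphi(v),v\rangle\ge0$,
$$\langle\Phi_\varepsilon(v),v\rangle\ge\varepsilon b\|v\|\big(\|v\|-2-\sup\|\nabla P\|\big),\tag{12}$$
and the same bound holds for $\Phi_\varepsilon^0$. All zeros of either operator therefore satisfy $\|v\|\le C$ and $\|v\|<1/r_0$. This proves the bound in (i).

By (8), (11) and the choice of $r_0$,
$$\Phi_\varepsilon(v)=\Phi_\varepsilon^0(v)\qquad\text{if }\|v\|\le1/r_0\text{ and }\|v_1-\mathbf e\|\ge\tfrac14.\tag{13}$$

It remains to examine the zone $Z=\{v:\|v\|\le1/r_0,\ \|v_1-\mathbf e\|<\frac12\}$. There the $V_2$ component of $\Phi_\varepsilon$ is $mv_2$. With $\xi=v_1-\mathbf e$, the $V_1$ component is
$$\varepsilon b(1+q)\big[\psi(\|\xi\|)\,\xi+\nu Y(\xi)-\lambda(\varepsilon)(\mathbf e+\xi)\big],\tag{14}$$
where
$$\psi=1-(1-\nu)\vartheta,\qquad\lambda(\varepsilon)=\frac1{1+q}\Big(q-(1-q)\frac{(1-\varepsilon)a}{\varepsilon b}\Big).$$
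The function $\psi$ is nondecreasing from $\nu$ to $1$. The function $\lambda$ increases from $-\infty$ and vanishes at $\varepsilon_1$.

The first component of the bracket in (14) vanishes exactly when $\lambda=\psi z/(1+z)$. With this value, the other components equal
$$\frac{\psi y+\nu\,(hX(\xi/h)-y)}{1+z}=\frac{\psi\,hX(\xi/h)}{1+z},$$
because $\psi=\nu$ wherever $hX(\xi/h)\ne y$. By Proposition 4(b), the zeros in $Z$ are given by
$$v_2=0,\qquad y=h\bar y(z/h),\qquad\lambda(\varepsilon)=\frac{\psi(|z|)\,z}{1+z},\qquad|z|<\tfrac12.\tag{15}$$
Here we used that a zero with $y\neq0$ has $\|\xi\|\le\frac1{16}$, so that $\psi(\|\xi\|)=\psi(|z|)$.

The fraction in (15) has derivative
$$\frac{\psi(|z|)}{(1+z)^2}+\frac{|z|\psi'(|z|)}{1+z}>0,$$
and it equals $z/(1+z)$ for $|z|\ge\frac14$. It is thus a diffeomorphism of $(-\frac12,\frac12)$ onto $(-1,\frac13)$. The same calculation with $\psi=1$ and $Y=0$ shows that $v^0(\varepsilon)\in Z$ exactly when $\lambda(\varepsilon)\in(-1,\frac13)$. By (13), there are two cases:

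- If $\lambda(\varepsilon)\in(-1,\frac13)$, then $\Phi_\varepsilon$ has one zero in $Z$ and none outside.
- Otherwise it has no zero in $Z$, and $v^0(\varepsilon)$ is its only zero.

The equilibrium is therefore unique. Formula (15) is smooth in $\varepsilon$, and it agrees with $v^0(\varepsilon)$ when $|z|>\frac14$. This proves (i).

As $\varepsilon$ increases to $\varepsilon_1$, the variable $z/h$ covers $[-1,0]$. The continuum thus has length at least $he^{c_0d}/C_2$, which proves (ii). ∎

### 4.4 The number of queries

*Proof of Theorem 2 (iii):* Let $(u,v)$ be a $4\eta$-equilibrium at $\varepsilon_1$. Strong convexity of $\tilde f_A$ gives $\|u-\hat u(v)\|\le C\eta$. Hence $\|\Phi_{\varepsilon_1}(v)\|\le C\eta$.

Outside $Z$, one has $\|\Phi_{\varepsilon_1}\|\ge\varepsilon^\star b/2$. For $\|v\|>1/r_0$, this follows from (12). Elsewhere it follows from (13), since $\Phi^0_{\varepsilon_1}$ is strongly monotone with modulus $\varepsilon_1b$ and vanishes at $\mathbf e$.

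For small $\eta$, we therefore have $v\in Z$, and (14) gives
$$\|\psi(\|\xi\|)\,\xi+\nu Y(\xi)\|\le\nu\eta',\qquad\eta'=C\eta/\nu.$$
Since $\nu\ge\delta/C$, a large enough constant in the theorem ensures $\eta'\le hc_2/2$.

The first component gives $|z|\le\eta'$. If $\|\xi\|>\frac1{16}$, then $Y(\xi)=0$ and $\|\xi\|\le\eta'$, a contradiction. Hence $\|\xi\|\le\frac1{16}$ and $\psi=\nu$. The other components now give
$$\|hX(\xi/h)+zy\|\le(1+z)\eta',$$
so that $h\|X(\xi/h)\|\le2\eta'$. Thus $\xi/h$ is a point of the kind described in Proposition 4(c).

Finally, $\tilde f_B$ depends on $X$ only through $Y(u'/k)$. Each query can therefore be answered from $X$ and its derivatives at the single point $u'/(kh)$. Proposition 4(c) concludes the proof. ∎

## 5 Sharpness and examples

### 5.1 Sharpness of Theorem 2

**Remark 1 (Tolerance)**
The order $\varepsilon_1-\varepsilon^\star$ of the tolerance is optimal. By (3), $\rho(\varepsilon_1)\le1+t$ with $t=C\delta$. Use the standard regularization of a slightly expansive map (compare [13]):
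$$v\mapsto\frac{v-\Phi_{\varepsilon_1}(v)/m}{1+2t}.$$
This is a contraction, with a fixed point $v^\circ$. If $\bar v$ is a zero of $\Phi_{\varepsilon_1}$, then $\|(1+2t)v^\circ-\bar v\|\le(1+t)\|v^\circ-\bar v\|$. Hence $\|v^\circ\|\le3\|\bar v\|$, and $\|\Phi_{\varepsilon_1}(v^\circ)\|=2tm\|v^\circ\|\le6tm\|\bar v\|$. When an equilibrium of norm at most $Cg$ exists, a tolerance $C\delta$ is thus reached from $v=0$ in a number of steps independent of $n$.

**Remark 2 (Exponent)**
For a fixed tolerance, the order $d=\min(p,n-p)$ of the exponent is optimal. When an equilibrium of norm at most $Cg$ exists, an $\eta$-equilibrium is found by searching a net of $(C/\eta)^d$ points in the smaller territory. For a net in $V$, test the points $(\hat u(v),v)$. For a net in $U$, each query reveals the residual on a whole slice $\{u\}\times V$.

**Remark 3 (Order of the choices)**
The splitting is chosen before the secondary cost, as in the adaptive approach of [1]. Some such restriction is necessary. One could otherwise minimize $f_{AB}$ first, then choose $V$ to contain $\nabla f_A$ at the minimizer, which makes that point an equilibrium.

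### 5.2 Examples

**Test-case 1: Common curvature bounds.** Let both spectra lie in $[1,\kappa]$. For $\kappa<3+2\sqrt2$, Theorem 1 covers all of $[0,1]$. For $\kappa>3+2\sqrt2$, formula (1) becomes
$$\varepsilon^\star=\frac{8\kappa}{(\kappa+1)^2}.$$
This is about $0.66$ for $\kappa=10$ and $0.078$ for $\kappa=100$. Both players' costs remain strongly convex up to $\varepsilon=1$, so the limit of convexity of [1, §6] does not detect this threshold.

**Test-case 2: Loss of existence.** The threshold is also sharp for existence, already for $n=2$ and the spectral splitting. Fix $\varepsilon_1\in(\varepsilon^\star,1]$. In (4), let $H(t)$ move slowly from $\operatorname{Diag}(h_1,h_2)$, with $L_A>h_1>h_2>\mu_A$, to $H_0$, and then stay there. The spectral splitting consists of the two axes. Take
$$f_B=\tfrac b2\,x^t(I+\tau\beta\Sigma_B)x-gv.$$
For large $|v|$, one has $\hat u(v)=kv$, and (7) gives
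$$\Phi_{\varepsilon_1}(v)+\varepsilon_1g=\big[(1-\varepsilon_1)a(1-q)-\varepsilon_1bq\big]v=0.$$
As a function on $\mathbb R$, the left-hand side is thus continuous, compactly supported and independent of $g$. For large $g$, the game has no equilibrium at $\varepsilon_1$.

### 5.3 Calibration of the convexity fix

The fix of [1] replaces $f_A$ by $f_A+\frac c2\|x\|^2$. This maps the class with bounds $(\mu_A,L_A)$ onto the class with bounds $(\mu_A+c,L_A+c)$. If $\mu_B>0$, the new value of $\alpha^2+\beta^2$ is less than $1$ exactly when
$$c>c^\star=\frac{(L_A-\mu_A)(L_B+\mu_B)}{4\sqrt{\mu_BL_B}}-\frac{L_A+\mu_A}2.$$
For $c\ge0$ with $c>c^\star$, Theorem 1 applies to the entire continuum. For $0\le c<c^\star$, Theorem 2 applies. A fix can therefore be needed for tractability even when it is not needed for convexity. If $\mu_B=0$, then $\varepsilon^\star<1$ for every $c\ge0$.

## 6 Conclusion

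Under Hypothesis 1, with at most affine constraints, the worst-case range of the prioritized Nash game is given by (1):

- Below $\varepsilon^\star$, every orthogonal splitting gives a unique equilibrium, computable at a dimension-free rate.
- Above $\varepsilon^\star$, the equilibrium may fail to exist. Even a unique smooth continuum may require $e^{\Omega(\min(p,n-p))}$ queries, whatever the algorithm and whatever orthogonal splitting is drawn from the primary cost.

The lower bound is asymptotic in the dimension, and its absolute constants have not been optimized. The value $\varepsilon=\varepsilon^\star$ itself, oblique splittings and nonlinear constraints are not treated.

## A Proof of Proposition 4

**A long curve.** Let $\pi(s)=\exp\big(-\frac2s-\frac2{3-s}\big)$ on $(0,3)$, and $\pi=0$ elsewhere. Put $\pi_j(s)=\pi(s-j)$ for $j\ge1$. Let $\pi_0$ be smooth, equal to $s$ for $s\le2$ and to $0$ for $s\ge3$.

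Consider the curve $\Gamma(s)=(\pi_j(s))_{j\ge0}$, $s\ge-2$, in the space of square-summable sequences. At each $s$, $\Gamma$ and its derivatives involve at most three coordinates. Moreover:

- $\Gamma$ is injective. For $s\le1$ it equals $(s,0,\dots)$. For $s>1$ its last nonzero coordinate has index $\lceil s\rceil-1$, and this coordinate determines $s$, because $\pi$ increases on $(0,1]$.
- $\Gamma(s)$ and $\Gamma'(s)$ are linearly independent for $s>1$. On $(1,2]$, one has $\pi_1'/\pi_1\ge\frac32>\pi_0'/\pi_0$. For $s>2$, two consecutive coordinates of positive index are nonzero, and $\pi'/\pi$ is strictly decreasing.
- For $s\ge3$, $\Gamma(s+1)$ is the shift of $\Gamma(s)$. If $|s-s'|\ge6$, then $\Gamma(s)$ and $\Gamma(s')$ have disjoint supports.

Let $N\ge4$. Call unit vectors $w_0,\dots,w_{N+1}\in\mathbb R^{d-1}$ *admissible* if $|\langle w_i,w_j\rangle|\le\frac1{16}$ for $i\ne j$. For such vectors, set
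$$\gamma(s)=\sum_j\pi_j(s)w_j,\qquad-2\le s\le N+2.$$
Replacing coordinate vectors by the $w_j$ multiplies the squared norm of any combination of at most six of them by a factor in $[\frac{11}{16},\frac{21}{16}]$. The properties of $\Gamma$ and compactness therefore give absolute constants $0<c_1\le1\le C_1$ such that
$$\|\gamma(s)-\gamma(s')\|\ge c_1\min(1,|s-s'|),\qquad\|\gamma^{(i)}\|\le C_1\quad(0\le i\le3),\tag{16}$$
$$\|t\gamma(s)+t'\gamma'(s)\|\ge c_1(t+t')\qquad(s\ge1;\ t,t'\ge0).\tag{17}$$
In particular, $\|\gamma'\|\ge c_1$.

**Its tube.** For a small absolute constant $\rho_0\le c_1/4$, let $\mathcal T$ be the set of points
$$y=\gamma(s)+y^\perp,\qquad-2<s<N+2,\quad y^\perp\perp\gamma'(s),\quad\|y^\perp\|<\rho_0.\tag{18}$$
This representation is unique. Indeed, by (16), two possible parameters differ by less than $2\rho_0/c_1$. Between them, $\|y-\gamma(t)\|\le\rho_0(1+2C_1/c_1)$. For small $\rho_0$, the function $\langle y-\gamma(t),\gamma'(t)\rangle$ then has derivative at most $-c_1^2/2$, so it cannot vanish twice.

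By the implicit function theorem, $\mathcal T$ is open and $s$ is a smooth function of $y$, with
$$\nabla s=\frac{\gamma'}{\|\gamma'\|^2-\langle y^\perp,\gamma''\rangle}.$$
The denominator is at least $c_1^2/2$. Hence the first two derivatives of $s$ and $y^\perp$ have absolute bounds. Note that $\mathcal T$ contains the ball $\|y\|<\rho_0$.

**The field.** Choose a smooth function $J$ on $[-2,N+2]$ with
$$J'>0,\qquad J(s)=s\ \text{ for }s\le1,\qquad J(N-1)\le2,\qquad J(N)\ge4,$$
and with $J,J',J''$ bounded independently of $N$. For instance, let $J'$ fall from $1$ to $1/(2N)$ over $[1,\frac32]$, and add a bump of mass $3$ in $(N-1,N)$.

Let $\zeta(z)\in[0,1]$ be smooth, equal to $1$ for $|z|\le\frac12$ and to $0$ for $|z|\ge1$. Take two functions $\sigma_1,\sigma_2$ with values in $[0,1]$, each a product of smooth cutoffs in $z$, $\|y^\perp\|^2$ and $s$ with absolute derivative bounds, as follows:

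- $\sigma_1=1$ on the set $\mathcal P=\{|z|\le1,\ \|y^\perp\|\le\rho_0/2,\ -1\le s\le N+1\}$. It vanishes unless $|z|\le2$, $\|y^\perp\|\le3\rho_0/4$ and $-\frac32\le s\le N+\frac32$.
- $\sigma_2$ vanishes outside $\mathcal P$. It equals $\zeta(z)$ when $\|y^\perp\|\le\rho_0/4$ and $-\frac12\le s\le N$.

Define $X(z,y)=y$ for $y\notin\mathcal T$, and for $y\in\mathcal T$
$$X=y^\perp+(1-\sigma_1)\,\gamma(s)+\sigma_1\big(J(s)-3\sigma_2\big)\gamma'(s).\tag{19}$$
The difference $X-y$ is compactly supported in $\mathbb R\times\mathcal T$. Thus $X$ is smooth, and the preceding bounds give (a).

**Its zeros.** Outside the tube, $\|X\|\ge\rho_0$. In the tube, suppose that $s>1$ and $\sigma_1<1$. Then $\sigma_2=0$ and $J\ge1$, so (17) gives $\|X\|\ge c_1-\rho_0\ge\rho_0$.

In all remaining cases, either $\sigma_1=1$, or $s\le1$ and $\gamma=J\gamma'$. Since $\sigma_1\sigma_2=\sigma_2$, formula (19) reduces to the orthogonal sum
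$$X=y^\perp+\big(J(s)-3\sigma_2\big)\gamma'(s).\tag{20}$$
A zero thus requires $y^\perp=0$ and $J(s)=3\sigma_2\in[0,3]$. This forces $0\le s\le N$ and $\sigma_2=\zeta(z)$. The only candidate is
$$\bar y(z)=\gamma\big(J^{-1}(3\zeta(z))\big).$$
It is a zero, because (20) applies there: $\sigma_1=1$ if $|z|\le1$, and $s=0$ otherwise. As $z$ runs over $[-1,0]$, the parameter $s$ covers $[0,N-1]$. The length of this arc is at least $c_1(N-1)$.

Now put $c_2=\rho_0/5$, and suppose that $|z|\le\frac12$ and $\|X\|\le c_2$. Then (20) applies, $\|y^\perp\|<\rho_0/4$, and $|J-3\sigma_2|<\frac12$. But $J-3\sigma_2<-\frac12$ for $s<-\frac12$, and $J-3\sigma_2\le-1$ for $-\frac12\le s\le N-1$. Consequently,
$$y\in\mathcal T\quad\text{and}\quad s>N-1.\tag{21}$$

**Random choice of the curve.** Set $N=\lceil4e^{c_0d}\rceil+4$, which gives (b) for $C_2\ge1/c_1$. Draw the $w_j$ independently and uniformly on the unit sphere. For a fixed unit vector $y$ and $0\le t<1$, the spherical cap estimate [14, Lemma 2.2] states that
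$$\Pr\big(\langle w_j,y\rangle\ge t\big)\le e^{-(d-1)t^2/2}.\tag{22}$$
Admissibility therefore fails with probability at most $(N+2)^2e^{-(d-1)/512}$. We define $X$ by conditioning on admissibility, but carry out the estimates before conditioning.

Consider an algorithm that makes $Q\le e^{c_0d}$ queries, and count its output as query $Q+1$. Define a simulated run by answering the $i$-th query $(z_i,y_i)$ as follows. If the vectors $w_j$ with $j<3i$ are admissible, and $y_i$ has a representation (18) with $s<3i$, answer by (19). Otherwise answer as if $X=y$. The algorithm is extended arbitrarily to inconsistent answers.

The $i$-th simulated answer involves only the $w_j$ with $j<3i$. Hence $y_i$ is independent of the $w_j$ with $j\ge3(i-1)$. Let $\mathcal B_i$ be the event that $\|y_i\|\le C_1+1$ and $\langle y_i,w_j\rangle\ge c_1^2/6$ for some such $j$. By (22), for an absolute constant $c_3>0$,
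$$\Pr\Big(\bigcup_{i\le Q+1}\mathcal B_i\Big)\le(N+2)^2e^{-c_3(d-1)}.\tag{23}$$

Suppose that the whole family is admissible, and that $y_i\in\mathcal T$ has parameter $s\ge3i$. By (17), $\langle y_i,\gamma(s)\rangle\ge c_1^2/2$. The vector $\gamma(s)$ combines at most three of the $w_j$, with weights in $(0,1]$ and indices $j>s-3\ge3(i-1)$. Hence $\mathcal B_i$ occurs.

If the family is admissible and no $\mathcal B_i$ occurs, all simulated answers are therefore correct, and the true run coincides with the simulated one. Its output lies outside the tube or has $s<3(Q+1)\le N-1$. By (21), the algorithm fails.

For $c_0$ small enough and $d\ge d_0$, admissibility has probability at least $\frac12$, and the bound (23) is at most $\frac12e^{-c_0d}$. The conditional probability of success is then at most $e^{-c_0d}$, which proves (c). ∎

## References

[1] J.-A. Désidéri and R. Duvigneau. *Direct and adaptive approaches to multi-objective optimization.* Inria Research Report 9291, 2019.

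[2] J.-A. Désidéri and R. Duvigneau. Prioritized optimization by Nash games: towards an adaptive multi-objective strategy. *ESAIM: Proceedings and Surveys* 71:54–63, 2021.

[3] M. Binois, A. Habbal and V. Picheny. A game theoretic perspective on Bayesian multi-objective optimization. arXiv:2104.14456, 2021.

[4] J. B. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33:520–534, 1965.

[5] S. Li and T. Başar. Distributed algorithms for the computation of noncooperative equilibria. *Automatica* 23:523–533, 1987.

[6] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5:379–416, 1989.

[7] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550, 2016.

[8] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

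[9] C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis and M. Zampetakis. The computational complexity of multi-player concave games and Kakutani fixed points. arXiv:2207.07557, 2022.

[10] P. W. Goldberg, C. H. Papadimitriou and R. Savani. The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Transactions on Economics and Computation* 1(2), 2013.

[11] P. Hubáček and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. *SIAM Journal on Computing* 49(6), 2020.

[12] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184:71–120, 2020.

[13] J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. Preprint, 2025.

[14] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.
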